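# Selective Sampling for Linear Classification without Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**

The selective sampling Perceptron flips a coin to decide whether to query each label, and in expectation it keeps the mistake bound $1/\gamma^2$ on every sequence with margin $\gamma$. We ask what a polynomial-time algorithm can guarantee without the coin. We give a deterministic algorithm that queries a fixed fraction of the $n$ labels and makes $O(n^{1-\sqrt\gamma/10})$ mistakes. Assuming near-exponential hardness of Learning with Errors, the term $\sqrt\gamma$ in the exponent is optimal up to powers of $\ln\ln n$. Under the same assumption, at margin $n^{-o(1)}$ every efficient deterministic algorithm can be made to err on all but $o(n)$ of the labels it skips. Without any limit on running time, the optimal deterministic bound is unconditionally $\Theta(\gamma^{-2}\log n)$, even at constant margin.

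**Keywords:** selective sampling, on-line learning, linear-threshold classifiers, derandomization, hardness of learning

## 1. Introduction

In selective sampling, an algorithm predicts the label of each instance in a sequence and sees only the labels it asks for. Cesa-Bianchi et al. (2006) showed that the Perceptron keeps its worst-case mistake bound, in expectation, if it queries with probability $b/(b+|\widehat p|)$, where $\widehat p$ is the current margin. They place one restriction on the source of the examples: it must commit to an example before the coin is flipped. How much rests on this coin?

The question matters because many query rules are deterministic. Their analyses typically put the randomness in the instances (Dasgupta et al., 2005) or assume a probabilistic model of the labels (Cesa-Bianchi et al., 2009). For arbitrary sequences, the closest work is by Chase and Mehalel (2024), in the related apple tasting model of Helmbold et al. (2000). They show that determinism costs only a logarithmic factor, and that the factor is necessary for some non-explicit classes. For linear classifiers their method takes time $n^{O(1/\gamma^2)}$.

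We show that the cost is far greater when time must be polynomial in $n$ and $1/\gamma$. The table gives the optimal worst-case number of mistakes for algorithms that query at most half of the labels, for large $n$ and $(\ln n)^{-2}\le\gamma\le1/16$.

| Algorithms | Mistakes | Source |
|---|---|---|
| Randomized (in expectation) | $\Theta(\gamma^{-2})$ | known |
| Deterministic | $\Theta(\gamma^{-2}\log n)$ | Theorem 4 |
| Deterministic and efficient | at most $O(n^{1-\sqrt\gamma/10})$ | Theorem 1 |
| Deterministic and efficient | at least $n^{1-\sqrt\gamma(\ln\ln n)^{O(1)}}$ | Theorem 2 |

The last row assumes the hardness of Learning with Errors (LWE). At $\gamma=(\ln n)^{-\alpha}$ with $0<\alpha<2$, the first two rows are polylogarithmic, while the last two meet at $n\exp(-(\ln n)^{1-\alpha/2+o(1)})$. We know of no earlier nontrivial dimension-free bound, upper or lower, specific to efficient deterministic samplers on arbitrary separable sequences.

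The main technical step is to write LWE decryption as a union of halfspaces with a large margin. Klivans and Sherstov (2009) and Tiegel (2024) obtained such representations of lattice problems with margin inverse polynomial in the lattice dimension. We need much larger margins, and obtain them by allowing more halfspaces.

After fixing notation, we present the algorithm in Section 2 and the computational lower bounds in Section 3. Section 4 treats unrestricted running time, and Section 5 lists what remains open.

### Notation and basic definitions

Instances $x_t$ lie in the unit ball of $\mathbb R^d$, and $y_t\in\{-1,+1\}$. A sequence of $n$ examples *has margin* $\gamma\in(0,1]$ if some $u$ with $\|u\|\le1$ satisfies $y_tu^\top x_t\ge\gamma$ for all $t$.

In trial $t$, a *sampler* sees $x_t$ and outputs a prediction $\widehat y_t$ and a bit $Z_t$. It receives $y_t$ only if $Z_t=1$. We write $Q=\sum_tZ_t$ for the number of queries, and $M$ for the number of mistakes over all trials, queried or not.

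A sampler may know $n$ and $\gamma$. It is *efficient* if its running time is polynomial in $n$, $1/\gamma$ and the bit length of the instances. Our lower bounds also allow advice of polynomial length. They therefore apply to randomized samplers whose random string is known to the source in advance.

We use the classical fact that the Perceptron makes at most $\gamma^{-2}$ updates on a sequence with margin $\gamma$. In particular, querying each label independently with probability $\rho$ gives $\mathbb E M\le1/(\rho\gamma^2)$. The symbol $\log$ denotes the logarithm to base 2.

## 2. A Deterministic Selective Sampling Perceptron

A coin makes the queried trials representative of all trials. The algorithm of Figure 1 enforces a weak form of this property by keeping the two sets balanced in the feature space of the kernel $\kappa(z,z')=1/(2-z^\top z')$.

> **Parameter:** $\rho\in(0,1)$.
> **Initialization:** $w_0=0$.
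> **For** $t=1,2,\dots$
> 1. Observe $x_t$, predict $\widehat y_t=\mathrm{SGN}(w_{t-1}^\top x_t)$, and set $z_t=\widehat y_tx_t$.
> 2. Set $Z_t=1$ if $\sum_{s<t}(Z_s-\rho)\kappa(z_s,z_t)<(\rho-\frac12)\kappa(z_t,z_t)$, and $Z_t=0$ otherwise.
> 3. If $Z_t=1$, query $y_t$. If this reveals a mistake, set $w_t=w_{t-1}+y_tx_t$. In all other cases set $w_t=w_{t-1}$.

Figure 1: The balanced sampling Perceptron.

**Theorem 1** *If $\rho n\ge1$, then for every $\gamma$ and every sequence of $n$ examples with margin $\gamma$, the algorithm of Figure 1 satisfies*
$$Q\le\rho n+\sqrt{2\rho n}\qquad\text{and}\qquad M\le43\,n\,(\rho n)^{-\sqrt\gamma/10}.$$

The algorithm knows neither $n$ nor $\gamma$, and uses $O(n^2d)$ arithmetic operations. Its ingredients have separate histories. The kernel was used for halfspaces by Shalev-Shwartz et al. (2011), and greedy balancing in a kernel space by Karnin and Liberty (2019). The Chebyshev polynomials in the proof follow Klivans and Servedio (2008) and Kanade and Thaler (2014).

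**Proof of Theorem 1.** Put $N=\rho n$. The kernel has feature map $\phi(z)=(2^{-(j+1)/2}z^{\otimes j})_{j\ge0}$, and $\|\phi(z_t)\|\le1$. Let $h_t=\sum_{s\le t}(Z_s-\rho)\phi(z_s)$.

Step 2 chooses the value of $Z_t$ that minimizes $\|h_t\|^2$. The average of the two possible values of $\|h_t\|^2$, with weights $\rho$ and $1-\rho$, is $\|h_{t-1}\|^2+\rho(1-\rho)\|\phi(z_t)\|^2$. Hence $\|h_n\|^2\le N$.

Let $u$ witness the margin. For a polynomial $P(\tau)=\sum_jc_j\tau^j$, the function $P(u^\top z)$ is linear in $\phi(z)$, with squared coefficient norm at most $2\sum_j2^jc_j^2$. By Parseval's identity on the complex circle of radius $\sqrt2$,
$$\Big|\sum_t(Z_t-\rho)P(u^\top z_t)\Big|\le\sqrt{2N}\max_{|\tau|=\sqrt2}|P(\tau)|.\tag{1}$$
Taking $P=1$ gives the bound on $Q$.

Now take $P(\tau)=T_m(1-\tau)^2/T_m(1+\gamma)^2\ge0$, where $T_m$ is the Chebyshev polynomial of degree $m$. It has three properties.

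- On a mistaken trial $u^\top z_t\le-\gamma$, so $P(u^\top z_t)\ge1$.
- On a correct trial $u^\top z_t\in[0,1]$. Since $T_m(1+\gamma)\ge\frac12(1+\sqrt\gamma)^m\ge2^{m\sqrt\gamma-1}$, we get $P(u^\top z_t)\le4^{1-m\sqrt\gamma}$.
- Since $|T_m(\zeta)|\le(|\zeta|+\sqrt{|\zeta|^2+1})^m$, we have $|P(\tau)|\le32^m$ for $|\tau|\le\sqrt2$.

At most $\gamma^{-2}$ queried trials are mistakes, so (1) yields
$$\rho M\le4^{1-m\sqrt\gamma}\,Q+32^m\big(\gamma^{-2}+\sqrt{2N}\big).$$
If $\gamma^{-2}>\sqrt N$, then $\sqrt\gamma\ln N<3$ and the claimed bound exceeds $n$. Otherwise, set $m=\lfloor(\log N)/20\rfloor$, use $Q\le5N/2$, and divide by $N$:
$$\frac Mn\le40N^{-\sqrt\gamma/10}+(1+\sqrt2)N^{-1/4}\le43N^{-\sqrt\gamma/10}.\qquad\blacksquare$$

## 3. Lower Bounds for Efficient Algorithms

We use the LWE problem of Regev (2009) in the following form.

**Assumption (LWE).** *There are a constant $c_0$, even moduli $q=q(k)\le k^{c_0}$, and distributions $\chi_k$ on the integers of $[-q/8,q/8]$ with the following property. For all large $k$, no Boolean circuit of size $2^{k/(\log k)^{c_0}}$ distinguishes, with advantage $1/4$, independent uniform elements of $\mathbb Z_q^k$ from independent samples $(v,\,v^\top\sigma+e)$. Here $\sigma\in\mathbb Z_q^{k-1}$ is uniform and shared by the samples, $v$ is uniform, and $e\sim\chi_k$.*

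This follows from the usual conjecture that LWE with, say, $q\approx k^2$ and Gaussian noise of width $k$ requires circuits of size $2^{\Omega(k)}$. Indeed, truncating that noise changes each sample by only $2^{-\Omega(k^2)}$ in total variation.

**Theorem 2** *Assume LWE. There is a constant $C$ such that, for every efficient deterministic sampler, all large $n$ and all $\gamma\in[1/n,1]$, some sequence of $n$ examples with margin $\gamma$, in dimension at most $(\log n)^3$, forces*
$$M\ge(n-Q)\exp\big(-(1+\sqrt\gamma\ln n)(\ln\ln n)^C\big).$$

When a constant fraction of the labels is skipped, Theorems 1 and 2 locate a transition near $\gamma=(\ln n)^{-2}$. At smaller margins, the failure eventually becomes complete.

**Theorem 3** *Assume LWE. For every efficient deterministic sampler and all large $n$, there is a sequence of $n$ examples with margin $\gamma=\exp(-(\ln n)^{3/4})$, in dimension $n^{o(1)}$, on which every queried label is $-1$ and at most $n\exp(-(\ln n)^{1/4})$ unqueried labels are predicted correctly.*

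Thus $M+Q\ge n-o(n)$, whereas independent coins achieve $\mathbb E[M+Q]\le2\sqrt n/\gamma=n^{1/2+o(1)}$. An apple tasting algorithm is a sampler that queries exactly when it predicts $+1$. If it is efficient and deterministic, Theorem 3 makes it err on $n-o(n)$ trials.

### 3.1 Steering a Deterministic Sampler

Throughout Section 3, let
$$k=\lceil\log n\,(\log\log n)^{c_0+1}\rceil\qquad\text{and}\qquad L=\log k=\Theta(\ln\ln n).$$
The assumption then applies to all circuits of size polynomial in $n$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

The *key* is $s=(-\sigma,1)\in\mathbb Z_q^k$. To form a *labelled ciphertext* $(c,y)$, draw an LWE sample and a uniform label $y$, and add $q/2$ to the last coordinate if $y=+1$. Modulo 1, the number $s^\top c/q$ is within $1/8$ of $0$ if $y=-1$, and within $1/8$ of $1/2$ if $y=+1$. So the integer $s^\top c$ determines $y$.

The next lemma uses rejection sampling, as in steganography (Hopper et al., 2002).

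**Lemma 1** *Assume LWE. Fix an efficient deterministic sampler, $\gamma\ge1/n$, and a map $\Phi$ from $\mathbb Z_q^k$ to instances computed by a circuit of size $n^{O(1)}$. Draw a key and $4n$ labelled ciphertexts. For large $n$, with probability at least $1/2$, they contain a subsequence $(c_t,y_t)_{t\le n}$ with the following property. When the sampler is run on the instances $\Phi(c_t)$ and all its queries are answered $-1$, every queried trial has $y_t=-1$ and every unqueried trial has $\widehat y_t\ne y_t$.*

**Proof** Process the pairs $(c,y)$ in order. Tentatively give $\Phi(c)$ to the sampler and read its output $(\widehat y,Z)$. Keep the pair if $Z=1$ and $y=-1$, or if $Z=0$ and $y=-\widehat y$. Otherwise discard it and restore the sampler's previous state. Accept once $n$ pairs have been kept. This test has circuits of size $n^{O(1)}$, uniformly in $\gamma$.

Suppose the LWE samples are replaced by uniform vectors. Then each $y$ is independent of its $c$ and of the past, so each pair is kept with conditional probability $1/2$. By Chebyshev's inequality, the test accepts with probability at least $1-1/n$. The random labels can be fixed by averaging, so the assumption bounds the advantage of this test. It therefore accepts true ciphertexts with probability at least $3/4-1/n\ge1/2$. ∎

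The labels $y_t$ need not have a margin. However, we may change any of them from $+1$ to $-1$ without changing the run, because no label $+1$ is queried. It remains to find a large-margin halfspace that keeps many positive labels and creates no new ones.

### 3.2 Encoding Ciphertexts with a Large Margin

We follow the Merlin–Arthur protocol for inner product of Aaronson and Wigderson (2009), which Rubinstein (2018) sharpened using algebraic geometry codes. Each possible message of Merlin will give one halfspace. The verification has to take place over the reals, so we use codes from number fields, an idea due to Lenstra (1986). Goh and Hatami have recently used algebraic integers to construct incidence matrices of constant randomized communication cost; see Adibelli and Tomon (2026).

We need one fact from number theory (Golod and Shafarevich, 1964; see Roquette, 1967): *some real quadratic field has an infinite Hilbert 2-class field tower.* Let $\Delta$ be its discriminant and $\delta=\sqrt\Delta$. Finite 2-groups have subgroups of every index dividing their order. Hence, for every power of two $a\ge2$, the tower contains a totally real field of degree $a$ and discriminant $\delta^a$.

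**Lemma 2** *For every power of two $a\ge2$ there is a lattice $\Lambda\subset\mathbb R^a$, closed under the coordinatewise product $\circ$, such that:*

1. *every nonzero $\lambda\in\Lambda$ has $\|\lambda\|^2\ge a$;*
2. *for every prime $p\nmid\Delta$ there are maps $\alpha_p,\beta_p:\mathbb F_p^a\to\Lambda$, with all coordinates bounded in absolute value by $p\delta\log a$, such that $\alpha_p(v)^\top\beta_p(w)$ is an integer congruent to $v^\top w$ modulo $p$.*

**Proof** Let $\Lambda$ be the ring of integers of the field above, embedded by its $a$ real embeddings. Nonzero elements have field norm at least 1 in absolute value, so the AM–GM inequality gives part 1. The dual lattice $\Lambda^*$ is the inverse different, a fractional ideal of norm $\delta^{-a}$. In the same way, its nonzero elements have length at least $\sqrt a/\delta$.

We bound the covering radius of $\Lambda$ in the sup norm by Gaussian smoothing (as in Micciancio and Regev, 2007). By a volume argument, at most $(2j+3)^a$ dual points have length below $(j+1)\sqrt a/\delta$. Therefore
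$$\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-\pi\delta^2\|\xi\|^2}\le\sum_{j\ge1}\big((2j+3)e^{-\pi j^2}\big)^a<\frac13.$$
By Poisson summation, any two values of $G(z)=\sum_{\lambda\in\Lambda}e^{-\pi\|\lambda-z\|^2/\delta^2}$ are within a factor of 2.

Fix $z\in\mathbb R^a$, and draw $\lambda$ with probability proportional to its term in $G(z)$. For each coordinate $j$, completing the square gives
$$\mathbb E\,e^{\pm2\pi(\lambda_j-z_j)/\delta}=e^\pi\,\frac{G(z\pm\delta\mathbf e_j)}{G(z)}\le2e^\pi.$$
Summing over $j$ and both signs shows that some $\lambda$ satisfies
$$\|\lambda-z\|_\infty\le\frac{\delta\ln(4ae^\pi)}{2\pi}\le\delta\log a.$$
Consequently, every coset of $p\Lambda$ in $\Lambda$ has a representative of sup norm at most $p\delta\log a$.

Let $\omega_1,\dots,\omega_a$ be a basis of $\Lambda$. Its Gram matrix $\Gamma$ is integral with determinant $\Delta^{a/2}$, and so is invertible modulo $p$. Take $\alpha_p(v)$ and $\beta_p(w)$ to be short representatives of $\sum_iv_i\omega_i$ and $\sum_i(\Gamma^{-1}w)_i\omega_i$ modulo $p\Lambda$. ∎

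**Lemma 3** *Let $a$ be a power of two with $2\le a\le k$, and let $B=\lceil k/a\rceil$. There is a map $\Phi$ from $\mathbb Z_q^k$ to a unit ball of dimension $O(k^2L)$ such that, for every key $s$, the set $\mathbb Z_q^k$ splits into $2^{O(aL^2)}$ cells with two properties:*

1. *the integer $s^\top c$ is constant on each cell;*
2. *under $\Phi$, each cell is separated from its complement with margin $\Omega(B^{-2}L^{-9})$.*

*A circuit of size $2^{O(aL)}(\log n)^{O(1)}$ computes $\Phi$ to within $n^{-2}$.*

**Proof** By Chebyshev's estimate for the product of primes, there is a set $\Pi$ of primes of size $O(L)$, none dividing $\Delta$, whose product exceeds $kq^2$. In particular $|\Pi|=O(L)$. Pad $c$ and $s$ with zeros and cut each into $B$ blocks $c^{(i)},s^{(i)}$ of length $a$. For $p\in\Pi$, set
$$A_{p,i}=\alpha_p(c^{(i)}\bmod p),\qquad S_{p,i}=\beta_p(s^{(i)}\bmod p),\qquad R_p(c)=\sum_{i=1}^BA_{p,i}\circ S_{p,i}\in\Lambda.$$
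The coordinates of $A_{p,i}$ and $S_{p,i}$ are bounded by some $H=O(L^2)$. The cells are the nonempty level sets of $(R_p(c))_{p\in\Pi}$.

The coordinates of $R_p(c)$ sum to an integer congruent to $s^\top c$ modulo $p$. Since $0\le s^\top c\le kq^2$, the Chinese remainder theorem gives part 1.

The possible values of $R_p(c)$ are $\sqrt a$-separated and have length at most $\sqrt a\,BH^2$. So there are at most $(2BH^2+1)^{a|\Pi|}=2^{O(aL^2)}$ cells.

Fix the cell on which $R_p(c)=\tau_p$ for all $p$, and let
$$V(c)=\frac1{a|\Pi|}\sum_{p\in\Pi}\|R_p(c)-\tau_p\|^2.$$
This is zero on the cell. Off the cell it is at least $1/|\Pi|$, by part 1 of Lemma 2.

To make $V$ linear, define for each $p\in\Pi$ and each coordinate $j\le a$ the vectors
$$g_{p,j}=\Big(1,\ \frac{(A_{p,1})_j}{H\sqrt B},\dots,\frac{(A_{p,B})_j}{H\sqrt B}\Big),\qquad h_{p,j}=\Big(-(\tau_p)_j,\ H\sqrt B\,(S_{p,1})_j,\dots,H\sqrt B\,(S_{p,B})_j\Big).$$
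They satisfy $\|g_{p,j}\|^2\le2$, $\|h_{p,j}\|^2\le2B^2H^4$ and $g_{p,j}^\top h_{p,j}=(R_p(c)-\tau_p)_j$. Set
$$\Phi(c)=(4a|\Pi|)^{-1/2}\,(g_{p,j}\otimes g_{p,j})_{p,j}.$$
This vector has norm at most 1 and dimension $a|\Pi|(B+1)^2=O(k^2L)$. It does not depend on the key or the cell.

The function $V$ is linear in $\Phi$, with coefficient vector $2(a|\Pi|)^{-1/2}(h_{p,j}\otimes h_{p,j})_{p,j}$ of norm at most $4B^2H^4$. The constant 1 is linear in $\Phi$ with coefficient norm 2. Hence $1-2|\Pi|V$ has coefficient norm $O(B^2L^9)$. It equals 1 on the cell and is at most $-1$ elsewhere, which proves part 2.

To compute $\Phi$, store each $\alpha_p$ as a table of $p^a$ vectors with $O(\log n)$ bits per coordinate. ∎

### 3.3 Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $E=(1+\sqrt\gamma\ln n)(\ln\ln n)^{c_0+9}$. If $E\ge\ln n$, one mistake suffices, and a constant sequence labelled against the first prediction forces it. So assume $E<\ln n$.

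Let $a$ be the least power of two that is at least $\max\{2,k\sqrt\gamma L^5\}$. Then $aL^2=o(E)$, uniformly in $\gamma$. Thus, for large $n$, we have $a\le k$, the circuit of Lemma 3 has size at most $n$, and there are at most $e^E$ cells.

Moreover $B\le2k/a\le2/(\sqrt\gamma L^5)$, so the margin in Lemma 3 is $\Omega(\gamma L)$. It stays above $\gamma$ when $\Phi$ is replaced by a rational approximation inside the unit ball.

Take a key and a subsequence given by Lemma 1. Of its $n-Q$ unqueried trials, let $n_+$ have $y_t=+1$ and $n_-$ have $y_t=-1$. If $n_+>0$, choose the cell containing the most of these $n_+$ trials. Otherwise choose the cell of $(0,\dots,0,q/2)$. In either case, by part 1 of Lemma 3, the cell contains no $c_t$ with $y_t=-1$.

Relabel the sequence with $+1$ on this cell and $-1$ elsewhere. The new sequence has margin $\gamma$, and the run is unchanged. The sampler therefore makes at least $n_-+n_+e^{-E}\ge(n-Q)e^{-E}$ mistakes. ∎

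For Theorem 3, a single halfspace must keep almost all positive labels. We use a polynomial with one root between each pair of consecutive bands of ciphertexts, as in Diakonikolas et al. (2022) and Tiegel (2023).

**Proof of Theorem 3.** Let $\ell=\lceil\log q\rceil$, and let $\mathrm{bin}(c)=(c_{i,j})\in\{0,1\}^{k\ell}$ list the binary digits of the coordinates of $c$. Define
$$z(c)=\sum_{i=1}^k\sum_{j=0}^{\ell-1}c_{i,j}\,\frac{2^js_i\bmod q}{q}\in[0,k\ell].$$
Then $z(c)\equiv s^\top c/q\pmod1$.

Each term of the outer sum lies in $[0,\ell]$. Given the key, the first $k-1$ terms are independent. Put $m=\lceil3k^{2/3}\rceil$. By Hoeffding's inequality, there is a set $J\subset[-m,k\ell+m]$ of $m$ consecutive integers, depending on the key, such that
$$\Pr\big(\lfloor z(c)\rfloor\notin J\big)\le\eta:=2\exp(-2k^{1/3}/\ell^2).$$
Consider
$$P(c)=-\prod_{j\in J}64\big(z(c)-j-\tfrac14\big)\big(z(c)-j-\tfrac34\big).$$
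On a ciphertext, every factor of the product has absolute value at least 1. Factor $j$ is negative exactly when $y=+1$ and $\lfloor z(c)\rfloor=j$. Hence $P(c)\ge1$ if $y=+1$ and $\lfloor z(c)\rfloor\in J$, and $P(c)\le-1$ otherwise.

For large $k$, the vector $(1,\mathrm{bin}(c))/k$ lies in the unit ball, and $P$ is a product of $2m$ linear forms in it, each of norm at most $k^3$. So $P$ is linear in
$$\Phi(c)=\big((1,\mathrm{bin}(c))/k\big)^{\otimes2m},$$
with coefficient norm at most $k^{6m}\le\exp((\ln n)^{3/4})$. The map $\Phi$ is independent of the key and has dimension $n^{o(1)}$.

By Markov's inequality, with probability at least $3/4$, at most $16\eta n$ of the $4n$ ciphertexts have $\lfloor z(c)\rfloor\notin J$. Fix an outcome on which both this event and that of Lemma 1 hold. Relabel the subsequence by the sign of $P$. This gives the required margin and only turns at most $16\eta n\le n\exp(-(\ln n)^{1/4})$ labels from $+1$ to $-1$. All other unqueried trials remain mistakes. ∎

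## 4. Algorithms with Unrestricted Running Time

Theorem 2 says nothing about a constant margin. We now show, with no assumption, that the coin is needed there too. The notation of this section is independent of Section 3.

**Theorem 4** *(a) For every $\rho\in(0,1)$ there is a deterministic sampler which, on every sequence with margin $\gamma$, has*
$$Q\le\rho n+\gamma^{-2}+1\qquad\text{and}\qquad M\le\gamma^{-2}+1+\frac{\log(n+1)}{\rho\gamma^2}.$$
*(b) There are absolute constants $c>0$ and $n_0$ such that the following holds for $\gamma\le1/16$ and $n\ge\max\{n_0,\gamma^{-4}\}$. A deterministic sampler with $Q\le n/2$ on all sequences with margin $\gamma$, in every dimension, makes at least $c\gamma^{-2}\ln n$ mistakes on one of them.*

Part (a) is the method of Chase and Mehalel (2024) transferred to our model. Their lower bound uses classes obtained non-constructively, with no guarantee on the margin. For part (b) we build an explicit configuration from norm-trace curves (Geil, 2003).

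**Lemma 4** *There are integers $D_3<D_4<\cdots$, with $\ln D_3\ge513$ and $\ln D_{j+1}\le66\ln D_j$, such that for each $D=D_j$ there are a set $\mathcal G$ of targets and a family $\mathcal L$ of $D$-element subsets of $\mathcal G$, called lines, with these properties:*

1. *$D^2\le|\mathcal G|\le D^4$, every target lies on the same number $m\ge4\ln D$ of lines, and two targets share at most one line;*
2. *there are unit vectors $\phi(\ell)$ and vectors $\psi(g)$ of norm $\sqrt7$ such that $\psi(g)^\top\phi(\ell)$ equals 1 if $g\in\ell$, and is at most $1/2$ otherwise.*

**Proof** Let $r=7^j$, $\nu=(r-1)/6$ and $\mathrm{Tr}(Y)=Y+Y^7+\dots+Y^{r/7}$. Consider the $m=r^2(r-1)$ polynomials of degree $\nu$
$$F(X,Y)=(X+\alpha)^\nu-\mathrm{Tr}(\beta X+\eta Y),\qquad\alpha,\beta,\eta\in\mathbb F_r,\quad\eta\ne0.$$
They are monic in $X$ and distinct: the coefficient of $X^{\nu-1}$ is $\alpha$, and the linear terms then give $\beta$ and $\eta$. Each is affinely equivalent to $X^\nu-\mathrm{Tr}(Y)$, which is irreducible by Eisenstein's criterion at $Y$. Each has $r^2/7$ zeros in $\mathbb F_r^2$, since $X^\nu$ takes values in $\mathbb F_7$ and the trace takes each such value $r/7$ times.

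Let $\mathcal G$ consist of the polynomials in $\mathbb F_r[X,Y]$ of total degree below $2\nu$. A line is a congruence class in $\mathcal G$ modulo one of the $F$. Then $D=r^{\nu(\nu+1)/2}$ and $|\mathcal G|=r^{\nu(2\nu+1)}$, which gives the numerical claims. (Increasing $j$ by one multiplies $\nu(\nu+1)$ by at most 49 and $\ln r$ by at most $4/3$.) A nonzero polynomial of degree below $2\nu$ has at most one $F$ as a factor. This proves part 1.

Let $\psi(g)$ be the indicator vector of the graph of $g$ over $\mathbb F_r^2$. If $\ell$ is the class of $g_0$ modulo $F$, let $\phi(\ell)$ be the indicator vector of the graph of $g_0$ over the zeros of $F$. Scale both by $\sqrt7/r$. Their inner product is the fraction of zeros of $F$ at which $g=g_0$. For $g\in\ell$ this is 1. Otherwise, Bézout's theorem bounds it by $2\nu^2/(r^2/7)<1/2$. ∎

**Lemma 5** *In this configuration, let $\mu=\lfloor(\ln D)/513\rfloor$ and $S=4\mu|\mathcal G|/D$. Suppose a deterministic on-line rule declares each term of a sequence of lines guarded or unguarded. Then some sequence with at most $S$ unguarded terms satisfies one of the following:*

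1. *it has $8S$ guarded terms;*
2. *some target lies on $\mu$ unguarded terms and on no guarded term.*

**Proof** Suppose not. Put $V=|\mathcal L|$ and $\varepsilon=m/V=D/|\mathcal G|$. Generate a random sequence as follows. At each step, let $R$ be the set of lines that would be guarded if presented next.

- If $|R|\ge V/8$, present a uniform element of $R$. Call this a *closed* step.
- Otherwise, present a uniform element of $\mathcal L\setminus R$. Call this an *open* step.

Stop after $S$ open steps. By supposition, there are always fewer than $8S$ closed steps.

For a target $g$, let $I$ indicate that the next line contains $g$, and let $p(g)\le8\varepsilon$ be the conditional probability of this event. Start a weight $W(g)$ at 1. Multiply it by $(1-I)/(1-p(g))$ at closed steps and by $1+I-p(g)$ at open steps. This defines a nonnegative martingale.

Let $H(g)$ count the terms so far that contain $g$. If $W(g)>0$, none of them is guarded, so $H(g)<\mu$ by supposition. It follows that always
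$$W(g)\le2^\mu(1-8\varepsilon)^{-8S}\le2^\mu e^{128\varepsilon S}\le e^{513\mu}\le D.$$

Two distinct targets share at most one line, so their indicators have conditional covariance at most $8/V$. The product of their multipliers therefore has conditional mean at most $1+16/V$. By optional stopping, at any stopping time and for $g\ne g'$,
$$\mathbb E\,W(g)=1,\qquad\mathbb E\,W(g)^2\le D,\qquad\mathbb E\,W(g)W(g')\le e^{144S/V}=e^{576\mu/m}\le2.$$
Thus $Y(\ell)=D^{-1}\sum_{g\in\ell}W(g)$ has mean 1 and second moment at most 3.

Apply this just before the $i$-th open step, when $|R|<V/8$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\frac1{|\mathcal G|}\sum_gW(g)p(g)\ge\varepsilon\,\mathbb E\,\frac1V\sum_{\ell\notin R}Y(\ell)\ge\varepsilon\big(1-\sqrt{3/8}\big)\ge\frac\varepsilon4.$$
In conditional expectation, an open step increases $W(g)H(g)$ by $W(g)p(g)(2-p(g))\ge W(g)p(g)$, and a closed step leaves it unchanged. At the end, the expected average of $W(g)H(g)$ over the targets is therefore at least $S\varepsilon/4=\mu$. But $\mathbb E\,W(g)=1$, and $H(g)\le\mu-1$ whenever $W(g)>0$. This is a contradiction. ∎

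**Proof of Theorem 4.** (a) For each set $I$ of at most $\gamma^{-2}$ trials, create an expert. It runs a private Perceptron, reverses that Perceptron's prediction on the trials of $I$, and trains on its own outputs. There are $N\le(n+1)^{1/\gamma^2}$ experts, and one of them is always right. Give each the weight $1/N$.

Predict with a separate Perceptron trained on the queried examples. If the experts that disagree with it have total weight at least 1, query the label and delete the wrong experts. Otherwise, multiply the disagreeing weights by $1+\rho$.

An unqueried trial adds less than $\rho$ to the total weight, and a correctly predicted queried trial removes at least 1. At most $\gamma^{-2}$ queried trials are mistakes. This gives the bound on $Q$. Just before the $h$-th unqueried mistake, the perfect expert has weight $(1+\rho)^{h-1}/N<1$. Since $\log(1+\rho)\ge\rho$, the bound on $M$ follows.

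(b) Take the largest $D=D_j$ with $D^4\le\sqrt n$. Then $\mu=\Omega(\ln n)$ and $S\le4\mu D^3\le\sqrt n$. Let $K=\lfloor\gamma^{-2}/242\rfloor\ge1$.

Answer every query with $-1$. Call a trial guarded if the sampler queries or predicts $+1$, and regard trials after the $n$-th as guarded. Build the input in epochs, each obtained from Lemma 5 applied to the sampler's current state. Present a line $\ell$ as $(\mathbf e_0+\phi(\ell))/\sqrt2$, where $\mathbf e_0$ is a common extra coordinate and each epoch uses fresh coordinates for $\phi$. Truncate the input at $n$ trials.

The labelling with every label $-1$ has margin $1/\sqrt2$, so $Q\le n/2$. If the sampler predicts $+1$ at least $n/4$ times, this labelling already proves the claim. Otherwise, more than $n/4$ trials are unguarded.

Completed epochs of the first kind contain at most $n/8$ unguarded trials in total. Every other epoch contains at most $S$, and $KS<n/8$. So at least $K$ epochs of the second kind are completed. Take targets $g_1,\dots,g_K$ from these epochs and put
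$$u=\sqrt2\,\Big(-3\mathbf e_0+4\sum_{i=1}^K\psi(g_i)\Big),$$
with each $\psi(g_i)$ in the coordinates of its epoch. Then $\|u\|^2=18+224K\le\gamma^{-2}$.

We have $u^\top x_t=1$ if the line presented in trial $t$ contains a chosen target of its epoch, and $u^\top x_t\le-1$ otherwise. Label the sequence by $u$. It has margin $\gamma$, and all its positive trials are unguarded. The run is therefore unchanged, and the sampler makes at least $K\mu=\Omega(\gamma^{-2}\ln n)$ mistakes. ∎

## 5. Conclusions and Open Problems

On arbitrary separable sequences, removing the coin from selective sampling costs a factor of $\log n$ if time is unlimited. For efficient algorithms, under LWE, it replaces a bound independent of $n$ by one of the form $n^{1-\sqrt\gamma}$, up to constants and powers of $\ln\ln n$ multiplying $\sqrt\gamma$.

Those powers make Theorem 2 vacuous when $1/\gamma$ is below a fixed power of $\ln\ln n$. Removing them would give the trade-off between time and mistakes at a constant margin. It is also open how large the margin can be in Theorem 3. Finally, our algorithms assume separability, and we do not know the best efficient deterministic bound in terms of the cumulative hinge loss.
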